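\documentclass[reqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{Theo}{Theorem}
\newtheorem{Cor}[Theo]{Corollary}
\newtheorem{Lem}[Theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remm}{Remark}

\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\CE{\mathcal{E}}
\def\CT{\mathcal{T}}
\def\CB{\mathcal{B}}
\def\CI{\mathcal{I}}
\def\CH{\mathcal{H}}
\def\ind{\mathbb{I}}
\def\Id{\mathrm{Id}}

\begin{document}

\title{Exact rate and efficiency bound for partially linear autoregressions with bounded noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study a partially linear autoregression with a periodically distributed input and a bounded heteroskedastic noise whose density is positive up to the ends of its support. Let $\alpha\in]0,1]$ be the smaller of the H\"older exponents of the regression and volatility functions. The minimax rate for the autoregressive parameter is $n^{-(2\alpha+1)/(2\alpha+2)}$, which is always faster than $n^{-1/2}$. An explicit alternating scheme reaches it, with a Gaussian limit. For $\alpha<1$ we determine the exact local asymptotic minimax risk. It is the inverse of an information matrix, although the model has no finite Fisher information. Not knowing the period costs nothing, even in the constant.
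\begin{center}\textbf{R\'esum\'e}\end{center}
On d\'etermine la vitesse minimax d'estimation du param\`etre d'un mod\`ele autor\'egressif partiellement lin\'eaire \`a bruit born\'e, ainsi que la constante exacte lorsque $\alpha<1$. Cette vitesse est plus rapide que $n^{-1/2}$ et s'obtient sans conna\^itre la p\'eriode de l'entr\'ee.
\end{abstract}

\vskip .5cm
{\bf keywords:} forecasting interval, frontier estimation, least favourable prior, non regular model, periodic input, Poisson process, semiparametric efficiency.

\section{Introduction}
The subject of this paper is the model
\begin{equation}\label{model}
X_t=a_1X_{t-1}+\dots+a_pX_{t-p}+b(e_t)+\sigma(e_t)\varepsilon_t,\qquad t\in\Z.
\end{equation}
The order $p$ is given, whereas $\theta=(a_1,\dots,a_p)^\top$ and the functions $b$ and $\sigma$ are unknown. The observed input $(e_t)$ is a periodic sequence of unknown period, perturbed by a white noise.

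Partially linear models were introduced in \cite{Eng} to relate electricity sales to temperature. With the same application in view, Brossat, Oppenheim and Viano \cite{BOV} estimate (\ref{model}) by kernel backfitting. For a $\gamma$-H\"older function $b$, they obtain the almost sure rate $(\ln n/n)^{\gamma/(2\gamma+1)}$ for both $b$ and $\theta$. They regard the slow rate for $\theta$ as the cost of leaving the period unknown, and they raise three questions: the exact rate, the constant, and the limit law.

We answer these questions for the estimation problem itself, that is, for optimal estimators rather than for backfitting. Our starting point is a hypothesis which serves a technical purpose in \cite{BOV}: the noise density is positive on its compact support. This density jumps at both ends, so the model is not regular, and the classical root-$n$ efficiency theory \cite{BKRW,Rob} does not apply.

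Non regular models are well understood in two situations. In parametric models with jumps, the rate is $1/n$ and the limits are functionals of Poisson processes \cite{IH,HP,CH}; see \cite{DM} for autoregressions, and \cite{KK} for a similar behaviour when the noise density is a nuisance parameter. In non parametric models, an $\alpha$-H\"older frontier is estimated at rate $n^{-\alpha/(\alpha+1)}$ \cite{KT,HVK,JMR}; see \cite{MR} for the link with Poisson processes and \cite{GJ} for time-varying autoregressions.

The work closest to ours is that of Rei\ss{} and Selk \cite{RS} on linear functionals of a H\"older frontier. They obtain the exponent $(2\alpha+1)/(2\alpha+2)$, already found for areas in \cite{KT}, and a best unbiased estimator in the Poisson model. For regression with a general noise, their rate requires $\alpha>1/2$, and their minimax bounds are up to constants. Bayesian counterparts are given in \cite{RSH}. We know of no earlier minimax rate or efficiency bound for the linear part of a non regular partially linear model.

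\subsection{Points of discussion}
\subsubsection{Why a Fisher information appears}
The jump of the noise density would carry infinite information if its position were known. This position has to be learned, so it remains blurred at the scale $n^{-\alpha/(\alpha+1)}$, and a blurred jump carries finite information. We show that the exact bound is given by the Fisher information of the \emph{posterior predictive} density under a least favourable prior on the frontier. The duality behind this is that of Huber \cite{Hub}. Here it is applied to score functions learned from the other observations.

\subsubsection{The period and the volatility}
Our lower bounds hold when the period and the input and noise distributions are known, and our estimators use none of them. The volatility behaves differently. Even when $b$ is known, the roughness of $\sigma$ limits the rate for $\theta$.

\subsubsection{Scope of the results}
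The rate and the Gaussian limit are proved under the hypotheses of \cite{BOV}, given the exponent $\alpha$ and a bound on the H\"older constants. Convergences are in probability and locally uniform. The exact constant requires in addition that $\alpha<1$ and that the input density be Lipschitz on its support. It involves one universal number $\iota_\alpha$, defined by a variational problem for which we have no closed form. The estimators approaching this constant come from a minimax theorem and are not meant for computation. Nothing is claimed for Gaussian noise.

\section{Estimation of the parameter and of the frontiers}\label{scheme}
We observe $X_{1-p},\dots,X_n$ and $e_1,\dots,e_n$. With $\phi_t=(X_{t-1},\dots,X_{t-p})^\top$,
$$
X_t=\phi_t^\top\theta+U_t,\qquad U_t=b(e_t)+\sigma(e_t)\varepsilon_t .
$$
If $[-m,m]$ is the support of the noise, the points $\zeta_t=(e_t,U_t)$ fill the band between the \emph{frontiers} $F_\pm=b\pm m\sigma$. We write $[F]_\alpha=\sup|F(e)-F(e')|/|e-e'|^\alpha$ and suppose $[F_\pm]_\alpha\le L$. Put
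$$
h_n=n^{-\frac1{\alpha+1}},\qquad d_n=h_n^\alpha,\qquad r_n=\sqrt{d_n/n}=n^{-\frac{2\alpha+1}{2\alpha+2}},
$$
so that $nh_nd_n=1$ and $r_n^2=h_nd_n^2$. Given a set $\CT$ of dates and a value $\vartheta$ of the parameter, the frontiers are estimated by the usual envelopes (see \cite{RS}):
\begin{align*}
\hat F_-(e;\CT,\vartheta)&=\min_{t\in\CT}\{X_t-\phi_t^\top\vartheta+L|e-e_t|^\alpha\},\\
\hat F_+(e;\CT,\vartheta)&=\max_{t\in\CT}\{X_t-\phi_t^\top\vartheta-L|e-e_t|^\alpha\}.
\end{align*}

Let $\tau_n$ be the largest factorial not exceeding $n^{1/4}$. It is eventually a multiple of the period. Set $Z_t=\phi_t-\phi_{t-\tau_n}$, and cut the dates after $\tau_n$ into five consecutive parts $\CT_0,\dots,\CT_4$ of equal length, up to rounding. Let $\chi$ be smooth, equal to $1$ on $]-\infty,0]$, strictly decreasing on $[0,1]$, and zero afterwards.
\begin{itemize}
\item Initialisation. Let $\hat\theta^{(0)}$ solve $\sum_{t\in\CT_0}Z_t(X_t-\phi_t^\top\vartheta)=0$.
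\item Step $j$, for $j=1,2$. Take $d=d_n\ln n$ if $j=1$ and $d=d_n$ if $j=2$. Put
$$
\psi(e,u)=\chi\Big(\frac{u-\hat F_-(e;\CT_{2j-1},\hat\theta^{(j-1)})}{d}\Big),
$$
and let $\hat\theta^{(j)}$ be a root, nearest to $\hat\theta^{(j-1)}$, of
\begin{equation}\label{ee}
\sum_{t\in\CT_{2j}}Z_t\,\psi(e_t,X_t-\phi_t^\top\vartheta)=0 .
\end{equation}
\item Normalisation. With the last $\psi$ and $\hat U_t=X_t-\phi_t^\top\hat\theta^{(2)}$, compute
$$
\hat A=-\sum_{t\in\CT_4}Z_t\phi_t^\top\partial_u\psi(e_t,\hat U_t),\qquad \hat B=\sum_{t\in\CT_4}Z_tZ_t^\top\psi(e_t,\hat U_t)^2 .
$$
\end{itemize}
An estimator is set to $0$ when its equation has no root.

\section{Main results}
\subsection{Hypotheses}
\begin{itemize}
\item $\CH_1$: \underline{Input}. $e_t=s_t+\eta_t$, where $(s_t)$ is deterministic with period $T$. The $\eta_t$ are i.i.d., with a density $f$ which is continuous and positive on $[-m_\eta,m_\eta]$ and zero elsewhere.
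\item $\CH_2$: \underline{Noise}. The $\varepsilon_t$ are i.i.d., independent of the input, with mean $0$ and variance $1$. Their density $g$ is $C^1$ and positive on $[-m,m]$ and zero elsewhere.
\item $\CH_3$: \underline{Stability}. The roots of $z^p-a_1z^{p-1}-\dots-a_p$ lie in the open unit disc, and $(X_t)$ is the causal solution of (\ref{model}).
\item $\CH_4$: \underline{Functions}. On $\CE=\bigcup_t[s_t-m_\eta,s_t+m_\eta]$ we have $\inf\sigma>0$ and $[F_\pm]_\alpha\le L$, where $0<\alpha\le1$.
\item $\CH_5$: \underline{For the exact constant only}. $f$ is Lipschitz on $[-m_\eta,m_\eta]$.
\end{itemize}
If $b$ and $\sigma^2$ have H\"older exponents $\gamma$ and $\gamma_1$, as in \cite{BOV}, then $\CH_4$ holds with $\alpha=\min(\gamma,\gamma_1)$ and some $L$.

We fix $(s_t)$, $f$, $g$, $\alpha$ and $L$. Let $\Omega$ be the set of $\omega=(\theta,b,\sigma)$ satisfying $\CH_3$ and $\CH_4$, with the distance $|\omega-\omega'|=|\theta-\theta'|+\|b-b'\|_\infty+\|\sigma-\sigma'\|_\infty$.

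\subsection{Rate of convergence and limit law}
\begin{Theo}\label{up}
Assume $\CH_{1,\dots,4}$. Along every sequence $\omega_n=(\theta_n,b_n,\sigma_n)$ which converges in $\Omega$,
$$
\hat\theta^{(2)}-\theta_n=O_P(r_n)\qquad\hbox{and}\qquad \hat B^{-1/2}\hat A\,(\hat\theta^{(2)}-\theta_n)\xrightarrow{\ \mathcal L\ }\mathcal N(0,\Id).
$$
\end{Theo}

This rate cannot be improved, even when one of the two functions is known.

\begin{Theo}\label{low}
Assume $\CH_{1,2}$, and let $\omega_0=(\theta_0,b_0,\sigma_0)\in\Omega$ and $L_0>0$. Let $\Omega_n$ be the set of triples such that $|\omega-\omega_0|\le1/\ln n$, $\sigma=\sigma_0$ and $[b-b_0]_\alpha\le L_0$. There is $c>0$ such that
$$
\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\omega\in\Omega_n}P_\omega\big(|\hat\theta-\theta|\ge c\,r_n\big)>0 .
$$
The same holds when the roles of $b$ and $\sigma$ are exchanged.
\end{Theo}

\subsection{The efficiency bound}
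We first define the universal constant. For a continuous function $\beta$ on $[0,K]$, let $N$ be a Poisson process of intensity one on $\{(x,y):y\ge\beta(x)\}$. When $\beta$ is drawn from a prior $\pi$, the predictive intensity given $N$ is $P_\pi(x,y)=\pi(\beta(x)\le y\mid N)$. Its mean Fisher information is
$$
I(\pi)=\E\int_0^K\!\!\int_\R\frac{(\partial_yP_\pi)^2}{P_\pi}\,dy\,dx ,
$$
with $I(\pi)=\infty$ unless $P_\pi$ is absolutely continuous in $y$ for almost all $(x,N)$. Let $\CB(K,M)$ be the set of functions on $[0,K]$ with $[\beta]_\alpha\le1$ and $|\beta|\le M$. We set
$$
J(K)=\inf\{I(\pi):\pi\hbox{ carried by }\CB(K,K^{\alpha/4})\},\qquad \iota_\alpha=\limsup_{K\to\infty}\frac{J(K)}K .
$$

Next, let $\mu_t$ and $\Gamma_t$ be the mean and covariance of $\phi_t$, and let $f_t=f(\cdot-s_t)$. All three are $T$-periodic. For $e\in\CE$, define
$$
\bar f(e)=\frac1T\sum_{t=1}^Tf_t(e),\qquad \mu(e)=\sum_{t=1}^T\frac{f_t(e)}{T\bar f(e)}\,\mu_t,\qquad \lambda_\pm(e)=\frac{\bar f(e)g(\pm m)}{\sigma(e)},
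$$
$$
V(e)=\sum_{t=1}^T\frac{f_t(e)}{T\bar f(e)}\Big[\Gamma_t+(\mu_t-\mu(e))(\mu_t-\mu(e))^\top\Big].
$$
Thus $V$ is the covariance of the regressor given the input, and $\lambda_\pm$ are the densities of the data along the two frontiers. The information matrix is
\begin{equation}\label{info}
\CI(\omega)=\iota_\alpha\,L^{-\frac1{\alpha+1}}\int_\CE V(e)\Big(\lambda_-(e)^{\frac{2\alpha+1}{\alpha+1}}+\lambda_+(e)^{\frac{2\alpha+1}{\alpha+1}}\Big)de .
\end{equation}
For $\omega\in\Omega$ and $v\in\R^p$, consider the local risk, truncated at level $\Lambda$,
$$
\mathcal R_n(\hat\theta,\delta,\Lambda)=\sup_{\omega'\in\Omega,\ |\omega'-\omega|\le\delta}\E_{\omega'}\Big[\Lambda\wedge r_n^{-2}\big(v^\top(\hat\theta-\theta')\big)^2\Big].
$$

\begin{Theo}\label{eff}
Assume $\CH_{1,\dots,5}$ and $\alpha<1$. Then $0<\iota_\alpha<\infty$, and the following holds for all $\omega\in\Omega$ and $v\in\R^p$.

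(i) With the infimum taken over all estimators, which may depend on $\omega$, $(s_t)$, $f$ and $g$,
$$
\lim_{\Lambda\to\infty}\lim_{\delta\to0}\liminf_{n\to\infty}\ \inf_{\hat\theta}\mathcal R_n(\hat\theta,\delta,\Lambda)=v^\top\CI(\omega)^{-1}v ,
$$
and the same is true with $\limsup$ in place of $\liminf$.

(ii) There are estimators $\hat\theta^{[k]}$, $k\ge2$, built only from the data and $(p,\alpha,L,k)$, such that for every $\Lambda$
$$
\limsup_{k\to\infty}\lim_{\delta\to0}\limsup_{n\to\infty}\mathcal R_n(\hat\theta^{[k]},\delta,\Lambda)\le v^\top\CI(\omega)^{-1}v .
$$
\end{Theo}
The three theorems are proved in the Appendix.

\begin{remm}
For $\alpha=\gamma=1/2$, the exponent in the examples of \cite{BOV}, the bound $(\ln n/n)^{1/4}$ is replaced by the exact rate $n^{-2/3}$. Suppose moreover that $p=T=1$, that $b$ and $\sigma$ are constant, that the noise is uniform, and that the input is uniform on an interval of length one. Then (\ref{info}) gives the local minimax variance
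$$
\frac{1-a_1^2}{2\,\iota_{1/2}}\Big(\frac{12L}{\sigma}\Big)^{2/3}n^{-4/3}.
$$
\end{remm}

\section{Forecasting intervals}
Since $r_n=o(d_n)$, the classical frontier rate carries over to (\ref{model}) as if $\theta$ were known. Compute $\hat F_\pm$ from the whole sample and $\hat\theta^{(2)}$, and put $\hat b=(\hat F_++\hat F_-)/2$ and $\hat w=(\hat F_+-\hat F_-)/2$. For a level $c_0\in]0,1[$, let $\hat q$ be the empirical $c_0$-quantile of the ratios $|\hat U_t-\hat b(e_t)|/\hat w(e_t)$.

\begin{Cor}\label{fore}
Assume $\CH_{1,\dots,4}$ and put $\bar d_n=(\ln n/n)^{\alpha/(\alpha+1)}$. Then $\sup_\CE|\hat b-b|=O_P(\bar d_n)$. Conditionally on the sample and on $e_{n+1}$, the interval
$$
\phi_{n+1}^\top\hat\theta^{(2)}+\hat b(e_{n+1})\pm\hat q\,\hat w(e_{n+1})
$$
contains $X_{n+1}$ with probability $c_0+O_P(\bar d_n)$, uniformly in $e_{n+1}\in\CE$.
\end{Cor}

\section{Appendix: Proofs}
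Constants $c,C>0$ do not depend on $n$ and may change from line to line. The upper bounds are proved along a sequence $\omega_n\to\omega$, whose index is omitted. The finitely many points $s_t\pm m_\eta$ are called \emph{singular}.

\subsection{Preliminaries on the process and the envelopes}
The $\zeta_t$ are independent, with densities $f_t(e)g_e(u)$, where $g_e(u)=\sigma(e)^{-1}g((u-b(e))/\sigma(e))$. By $\CH_3$,
\begin{equation}\label{ma}
\phi_t=\sum_{j\ge1}\Theta_jU_{t-j},\qquad|\Theta_j|\le C\rho^j,\quad\rho<1 .
\end{equation}
Hence $\phi_t$ is bounded and independent of $\zeta_t$, and $\mu_t$, $\Gamma_t$ are continuous in $\omega$. Also $\Gamma_t\succeq c\,\Id$, because $\phi_t$ is a unit triangular transform of $(U_{t-1},\dots,U_{t-p})$ plus an independent vector.

We use the standard Poisson approximation \cite{Rei}: if independent points fall in a region with probabilities $p_t$, the process they form there is within total variation $\sum p_t^2$ of the Poisson process with the same intensity. Changing the intensity adds at most the $L^1$ distance between intensities.

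\begin{Lem}\label{var}
Let $y_t(\phi,\phi',\zeta)$ be bounded by $w(\zeta)$ and $w(\zeta)$-Lipschitz in $(\phi,\phi')$ on the range of the process. For any lag $\tau\ge0$ and any interval $\CT$ of dates,
$$
\mathrm{Var}\sum_{t\in\CT}y_t(\phi_t,\phi_{t-\tau},\zeta_t)\le C\sum_{t\in\CT}\E\, w(\zeta_t)^2 .
$$
This also holds conditionally on $(\zeta_s)_{s\notin\CT}$.
\end{Lem}
\begin{proof}
Put $\Theta_j=0$ for $j\le0$. Replacing $\zeta_s$ by an independent copy $\zeta'_s$ changes the sum by at most
$$
(w(\zeta_s)+w(\zeta'_s))\ind_{s\in\CT}+C\sum_{t\in\CT}(|\Theta_{t-s}|+|\Theta_{t-\tau-s}|)w(\zeta_t).
$$
Apply the Cauchy--Schwarz and Efron--Stein inequalities.
\end{proof}

\begin{Lem}\label{env}
Let $\CT$ consist of at least $\kappa n$ consecutive dates, and let $F^*_\pm=\hat F_\pm(\cdot;\CT,\theta)$. Then $\|\hat F_\pm(\cdot;\CT,\vartheta)-F_\pm^*\|_\infty\le C|\vartheta-\theta|$ and $F^*_-\ge F_-$ on $\CE$. Moreover
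$$
\int_\CE|F^*_\pm-F_\pm|=O_P(d_n),\qquad\sup_\CE|F^*_\pm-F_\pm|=O_P(\bar d_n).
$$
For fixed $z$, uniformly over intervals $D\subset\CE$ of length $h_n$,
\begin{equation}\label{tail}
P\big(\sup\nolimits_D|F^*_\pm-F_\pm|>(z+2L)d_n\big)\le\exp(-\kappa z\inf\lambda_\pm)+o(1).
\end{equation}
\end{Lem}
\begin{proof}
The first two assertions follow from the definitions. Let $D\subset\CE$ be an interval of length $h$. If some $t\in\CT$ has $e_t\in D$ and $U_t\le F_-(e_t)+y$, then $F^*_--F_-\le y+2Lh^\alpha$ on $D$. The probability that no such date exists is at most $e^{-S}$, where $S$ is their expected number. We have $S\ge cnhy$ for bounded $y$, and $S\ge(1-o(1))\kappa nhy\inf\lambda_-$ when $y\to0$. This gives (\ref{tail}). Since $F^*_--F_-$ is bounded, it also gives $\E(F^*_--F_-)(e)\le Cd_n$. For the supremum, take $h=\bar d_n^{1/\alpha}$, $y=C\bar d_n$ and a union bound. The upper frontier is symmetric.
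\end{proof}

\begin{Lem}\label{root}
Let $\Psi:\R^p\to\R^p$ be a random smooth map, $A_n=\nabla\Psi(\theta)$ and $nd\to\infty$. Suppose that $\tilde\theta-\theta=o_P(d)$ and
$$
\Psi(\theta)=O_P(\sqrt{d/n}),\qquad A_n^{-1}=O_P(1),\qquad\sup_{|\vartheta-\theta|\le d}|\nabla^2\Psi(\vartheta)|=O_P(1/d).
$$
Then the root of $\Psi$ nearest to $\tilde\theta$ exists with probability tending to one, and equals $\theta-A_n^{-1}\Psi(\theta)+o_P(\sqrt{d/n})$.
\end{Lem}
\begin{proof}
Choose $d'=o(d)$ with $|\tilde\theta-\theta|+\sqrt{d/n}=o_P(d')$. On the ball of centre $\theta$ and radius $d'$ we have $\nabla\Psi=A_n+o_P(1)$ uniformly. With probability tending to one, $\vartheta\mapsto\vartheta-A_n^{-1}\Psi(\vartheta)$ is then a contraction of this ball. Its unique fixed point has the stated expansion, and is nearer to $\tilde\theta$ than any point outside the ball.
\end{proof}

\subsection{Proofs of Theorem \ref{up} and Corollary \ref{fore}}
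Once $T$ divides $\tau_n$,
$$
\E Z_t=0,\qquad\E Z_t\phi_t^\top=\Gamma_t+o(1),\qquad\E Z_tZ_t^\top=2\Gamma_t+o(1).
$$
As $\E Z_tU_t=0$, Lemma \ref{var} gives $\hat\theta^{(0)}-\theta=O_P(n^{-1/2})=o_P(d_n\ln n)$.

Consider step $j$, assuming $\hat\theta^{(j-1)}-\theta=o_P(d)$. We condition on the dates before $\CT_{2j}$. Except at the first $2\tau_n$ dates of $\CT_{2j}$, this changes the above moments by $o(1)$. By Lemma \ref{env}, $\hat F_-\ge F_--o_P(d)$ and $\hat F_--F_-\to0$ uniformly on $\CE$, and the event $\{U_t\le\hat F_-(e_t)+Cd\}$ has conditional probability $O_P(d)$. Consequently the periodic sequences
$$
\kappa_t=-\E\,\partial_u\psi(\zeta_t)=\int f_t(e)\int_0^1|\chi'(y)|\,g_e(\hat F_-(e)+yd)\,dy\,de,\qquad\kappa'_t=\frac{\E\,\psi(\zeta_t)^2}{d}
$$
are $O_P(1)$, and exceed some $c>0$ with probability tending to one.

Let $n\Psi(\vartheta)$ be the left side of (\ref{ee}). The second derivative of each summand is $O(d^{-2})$, and for $|\vartheta-\theta|\le d$ it vanishes outside the above event. So $\nabla^2\Psi=O_P(1/d)$ on this ball. By Lemma \ref{var},
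$$
A_n=\frac1n\sum_t\kappa_t\Gamma_t+o_P(1),\qquad\frac1{nd}\sum_tZ_tZ_t^\top\psi(\zeta_t)^2=\frac2n\sum_t\kappa'_t\Gamma_t+o_P(1).
$$
Call $B_n$ the leading term of the last expression.

Since $\E\psi(\zeta_t)$ is $\tau_n$-periodic, the sum $\sum Z_t\E\psi(\zeta_t)$ telescopes and is $O_P(\tau_nd)=o_P(\sqrt{nd})$. The rest of $n\Psi(\theta)$ is a martingale with bounded increments. Its predictable variation is $nd(B_n+o_P(1))$, again by Lemma \ref{var}. The martingale central limit theorem gives $\sqrt{n/d}\,B_n^{-1/2}\Psi(\theta)\to\mathcal N(0,\Id)$.

Lemma \ref{root} now yields $\hat\theta^{(j)}-\theta=O_P(\sqrt{d/n})$. For $j=1$ this is $o_P(d_n)$, as required for $j=2$. For $j=2$ it is $O_P(r_n)$. Replacing $U_t$ by $\hat U_t$ then changes the two normalised sums by $o_P(1)$, so that $\hat A/n=A_n+o_P(1)$ and $\hat B/(nd_n)=B_n+o_P(1)$. Theorem \ref{up} follows.

For Corollary \ref{fore}, Lemma \ref{env} shows that $\hat b-b$ and $\hat w-m\sigma$ are uniformly $O_P(\bar d_n)$. The ratios defining $\hat q$ are therefore uniformly within $O_P(\bar d_n)$ of $|\varepsilon_t|/m$. Hence $\hat q$ is within $O_P(\bar d_n+n^{-1/2})=O_P(\bar d_n)$ of the $c_0$-quantile of $|\varepsilon_1|/m$. Since $g$ is bounded, the conclusion follows. \qed

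\subsection{A reduction for the lower bounds}\label{red}
Fix $\omega_0$. Draw $(b,\sigma)$ from a prior whose support shrinks uniformly to $(b_0,\sigma_0)$, and let $\mu^n:\CE\to\R^p$ be uniformly bounded functions. For $|\vartheta|_\infty\le Rr_n$, generate the data with the parameter
\begin{equation}\label{sub}
(\theta_0+\vartheta,\ b-\vartheta^\top\mu^n,\ \sigma).
\end{equation}

We may give $\phi_1$ its law under $\omega_0$, independently of everything else, at a cost $o(1)$ in total variation. Indeed, given the past inputs and $(\varepsilon_t)_{t\le-p}$, the vector $\phi_1$ is an invertible affine image of $(\varepsilon_{1-p},\dots,\varepsilon_0)$, which has a density, and the coefficients of this map converge uniformly.

Put $z_t=\phi_t-\mu^n(e_t)$. In the lower bounds, $U_t$ denotes
$$
X_t-\phi_t^\top\theta_0-z_t^\top\vartheta=b(e_t)+\sigma(e_t)\varepsilon_t .
$$
Given the inputs, $(U_1,\dots,U_n)$ has a mixture density $q$ which does not depend on $\vartheta$, and the map $X\mapsto U$ has Jacobian one. For the priors used below, $q$ belongs to the Sobolev space $W^{1,1}$. The score for $\vartheta$ is then $-\sum_tz_tS_t$, where $S_t=\partial_t\ln q(U)$.

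The van Trees inequality \cite{GL} bounds the Bayes quadratic risk matrix from below by the inverse of the sum of the mean Fisher information and the information of the prior. We take independent squared cosine priors for the coordinates of $\vartheta$. Suppose that, uniformly in $\vartheta$,
\begin{equation}\label{fish}
r_n^2\,\E\Big(\sum z_tS_t\Big)\Big(\sum z_tS_t\Big)^\top\preceq\mathcal J+o(1).
\end{equation}
Then, for $\Lambda\ge4R^2|v|_1^2$, the Bayes risk of any estimator satisfies
\begin{equation}\label{vt}
\E\big[\Lambda\wedge r_n^{-2}(v^\top(\hat\theta-\theta))^2\big]\ge v^\top(\mathcal J+\pi^2R^{-2}\Id)^{-1}v-o(1).
\end{equation}
The truncation is harmless because $v^\top\hat\theta$ can be projected on the range of $v^\top\theta$.

The autoregression is handled by the following identity. Suppose that $q$ is a product over groups of dates. Let $s,t$ belong to different groups, with $S_s,S_t$ square integrable. Then $S_sS_tq=\partial_s\partial_tq$, and two integrations by parts give
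\begin{equation}\label{orth}
\E\,z_sz_t^\top S_sS_t=\E\,\partial_s\partial_t(z_sz_t^\top)=0 .
\end{equation}
The last equality holds because, given $\phi_1$ and the inputs, each $z_t$ is an affine function of $(U_r)_{r<t}$.

From now on, $\ln g$ is extended to a $C^1$ function on $\R$ with bounded derivative. The support constraint is written separately, as an indicator.

\subsection{Proof of Theorem \ref{low}}
Take $\mu^n=0$, $x=e/h_n$ and $w(x)=(1-|x|)_+$. Add to $b_0$, or to $\sigma_0$, the function
$$
\kappa d_n\sum_{j\in\Z}\big(\xi_{j1}+\xi_{j2}(x-j)\big)w(x-j),
$$
where the $\xi_{ji}$ are independent with density proportional to $(1-\xi^2)^2$ on $[-1,1]$. For small $\kappa$, its H\"older seminorm is at most $L_0$. It suffices to prove (\ref{fish}) with some finite $\mathcal J$, since (\ref{vt}) then bounds from below the mean of a bounded loss.

Each date belongs to the \emph{core} $\{t:|x_t-j|\le1/2\}$ of one index $j$. We bound the contribution of the even cores to the score; the odd ones are treated in the same way. By Jensen's inequality, revealing the coefficients with odd $j$ can only increase the second moment of this contribution. The density is then a product over the groups $\{t:|x_t-j|<1\}$, $j$ even. There are $O(1/h_n)$ groups. By (\ref{orth}), it remains to show for one group that
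\begin{equation}\label{core}
\E\Big(d_n\sum_{t\in\mathrm{core}}|S_t|\Big)^2\le C .
\end{equation}

Let $n_j$ be the size of the group, and write $\xi=(\xi_{1},\xi_{2})$ for its coefficients. The slacks
$$
D_t^\pm(u,\xi)=\pm\frac{F_\pm(e_t)-u_t}{\kappa d_nw(x_t-j)}
$$
are affine in $(u,\xi)$. The density of the group is the Lipschitz function
$$
q_j(u)=c\int_{[-1,1]^2}\ind\{\min\nolimits_{t,\pm}D_t^\pm\ge0\}\,e^{H(u,\xi)}(1-\xi_1^2)^2(1-\xi_2^2)^2\,d\xi ,
$$
where $H=\sum_t\ln g_{e_t}(u_t)$ satisfies $|\partial_tH|\le C$ and $|\nabla_\xi H|\le Cd_nn_j$.

Let $D=\max_\xi\min_{t,\pm}D_t^\pm$, attained at $\xi^*$. Let $u'$ be supported by the core, with $|u'|_\infty\le\epsilon\kappa d_nD/2$. The map $\xi\mapsto(1-\epsilon)\xi+\epsilon\xi^*$ sends the values of $\xi$ compatible with $u$ to values compatible with $u+u'$. Its Jacobian is $(1-\epsilon)^2$, and by concavity it multiplies the prior density by at least $(1-\epsilon)^4$. Therefore
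$$
q_j(u+u')\ge(1-\epsilon)^6\exp\big(-Cn_j(\epsilon d_n+|u'|_\infty)\big)\,q_j(u).
$$
Letting $\epsilon\to0$ gives $d_n\sum_{\mathrm{core}}|S_t|\le C(1+d_nn_j)(1+1/D)$. All moments of $d_nn_j$ are bounded. By H\"older's inequality, (\ref{core}) thus follows from
\begin{equation}\label{slack}
P(D<\delta)\le C\delta^{9/4}\quad\hbox{for small }\delta .
\end{equation}

$\bullet$ When $\sigma$ is perturbed, increasing $\xi_1$ increases every slack. So $D\ge m(1-\xi_1)$ at the true $\xi$, and $P(D<\delta)\le C\delta^3$.

$\bullet$ When $b$ is perturbed, $D_t^\pm$ depends on $\xi$ through $\pm(\xi_1+\xi_2(x_t-j))$. Given the true coefficients, the dates are independent and $(x_t,D_t^\pm)$ has density at most $C/n$. Put $\delta'=\delta^{3/4}$, and call a constraint \emph{tight} if its slack is below $\delta'$. For large $n$, no date has two tight constraints. Outside an event of probability $C\delta'^3$, at most two constraints are tight and $\xi$ is at distance at least $\delta'$ from the boundary of the square. We can then move each coordinate of $\xi$ by up to $\delta'/4$, and the other slacks stay above $\delta'/2$.

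If the tight constraints have the same sign, a move of $\xi_1$ gives $D\ge\delta'/4$. Otherwise they are $D_s^+$ and $D_t^-$, say. A move of $\xi_1$ gives $D\ge\min(\delta'/4,(D_s^++D_t^-)/2)$. A change of slope about the midpoint of $x_s$ and $x_t$ gives $D\ge\delta'|x_s-x_t|/8$. So $D<\delta$ requires two dates with $D_s^++D_t^-<2\delta$ and $|x_s-x_t|<8\delta/\delta'$. This has probability at most $C\delta^3/\delta'$, and (\ref{slack}) is proved. \qed

\subsection{The Poisson problem}
In this section $\alpha<1$, $K$ is large, $M=K^{\alpha/4}$, and the constants $C$ depend only on $\alpha$. We write $\beta\le N$ when all points of $N$ lie above $\beta$. The likelihood of $\beta$ is proportional to $e^{\int\beta}\,\ind\{\beta\le N\}$.

\subsubsection{Two other expressions of the information}
Define two measures on the triples $(x,y,N)$ by
$$
\int\psi\,d\nu=\E\int_0^K\psi(x,\beta(x),N)\,dx,\qquad\int\psi\,d\bar\nu=\E\int_0^K\!\!\int_{\beta(x)}^\infty\psi(x,y,N)\,dy\,dx .
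$$
Given $(x,N)$, they are $P_\pi(x,dy)$ and $P_\pi(x,y)dy$. Hence, when $I(\pi)<\infty$, it equals $\int(d\nu/d\bar\nu)^2d\bar\nu$. In all cases
\begin{equation}\label{dual}
I(\pi)^{1/2}=\sup\Big\{\int\psi\,d\nu:\ \psi\ge0,\ \int\psi^2d\bar\nu\le1\Big\}.
\end{equation}

Now let $\pi$ be carried by $\CB(K,M)$ with $I(\pi)<\infty$, and let the intensity be $\ell\in]0,1]$. Only the points in $[0,K]\times[-M,M]$ matter. Let $|N|$ be their number, and let $\mathsf P$ be the unit Poisson law on this rectangle. Under the mixture, the density of $N$ with respect to $\mathsf P$ is proportional to $\ell^{|N|}Q_\ell(N)$, where
$$
Q_\ell(N)=\int e^{\ell\int\beta}\,\ind\{\beta\le N\}\,d\pi(\beta).
$$
The posterior distribution function of $\beta(x)$ is $y\mapsto Q_\ell(N+\delta_{(x,y)})/Q_\ell(N)$.

Let $\nabla$ be the gradient in the ordinates of the points. By Mecke's formula \cite{LP}, $\E|\nabla\ln Q_\ell|^2$ equals $\ell$ times the integral defining $I$, computed with this posterior. The process of intensity $\ell$ is a thinning of the process of intensity one, so (\ref{dual}) gives
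\begin{equation}\label{mecke}
\E|\nabla\ln Q_\ell|^2\le I(\pi),\qquad\hbox{and in particular}\qquad\int\frac{|\nabla Q_1|^2}{Q_1}\,d\mathsf P<\infty .
\end{equation}
The function $Q_\ell$ and its increments in each ordinate are within a factor $e^{KM}$ of those of $Q_1$.

\subsubsection{A one-parameter computation}
Let $\beta_\xi$ be nondecreasing in $\xi\in[\xi_0,\xi_0+1/2]$, with $\xi\mapsto\int\beta_\xi$ Lipschitz of constant $C_0\ge1$. Give $\xi$ the \emph{standard law}, whose density is proportional to $(\xi-\xi_0)^2$. Its posterior distribution function is $\Phi(\xi\wedge\hat\xi)/\Phi(\hat\xi)$. Here $\hat\xi$ is the largest value compatible with $N$, $\Phi(\xi_0)=0$, and $\Phi'(\xi)=(\xi-\xi_0)^2e^{\int\beta_\xi}$. Integrating $\Phi'$ over a length $\min(1/C_0,(\xi-\xi_0)/2)$ to the left of $\xi$ gives $\Phi'/\Phi\le C(C_0+1/(\xi-\xi_0))$. Hence
\begin{equation}\label{haz}
\E\big[(\Phi'/\Phi)(\xi)^2\big]\le CC_0^2 .
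\end{equation}

\subsubsection{Priors which can be glued together}
\begin{Lem}\label{pin}
Let $w(x)=\frac12\min(x,K-x)^\alpha$. For every prior $\pi$ on $\CB(K,M)$, there is a prior $\pi^*$ on $\CB(K,M)\cap\{|\beta|\le w\}$ such that $I(\pi^*)^{1/2}\le I(\pi)^{1/2}+CK^{1/4}$.
\end{Lem}
\begin{proof}
Draw independently $\beta$ from $\pi$, and $\xi_-\in[-1,-1/2]$, $\xi_+\in[1/2,1]$ from the standard laws. Let $\pi^*$ be the law of $\beta^*=\mathrm{median}(\xi_-w,\beta,\xi_+w)$, which lies in the required set. Take $\psi$ as in (\ref{dual}) for $\pi^*$, and split $\int\psi\,d\nu$ according to which of the three functions gives $\beta^*(x)$.

$\bullet$ Let $N$ be a Poisson process above $\beta$. Keep its points in the lens $\{\xi_-w<y<\xi_+w\}$, and add an independent Poisson process above $\xi_+w$. The result $N^*$ is a Poisson process above $\beta^*$. Inside the lens, $y\ge\beta$ is equivalent to $y\ge\beta^*$. Given $\xi_\pm$ and the added points, apply (\ref{dual}) for $\pi$ to $\psi(x,y,N^*)$ times the indicator of the lens. This shows that the part where $\beta(x)$ lies in the lens is at most $I(\pi)^{1/2}$.

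$\bullet$ Let $\xi$ be one of $\xi_\pm$. Condition on the other one and on $\beta$. The equality $\beta^*(x)=\xi w(x)$ can hold only for $x\in O=\{w\le2M\}$. We may take $C_0=\int_Ow\le CK^{(1+\alpha)/4}$, and we have $\int_O1/w\le CK^{(1-\alpha)/4}$. For a value $\xi\le\hat\xi$ at which the equality holds, the posterior probability of $\{\beta^*(x)\le\xi w(x)\}$ is at least $\Phi(\xi)/\Phi(\hat\xi)$. So this part of $\nu$ has density at most $\Phi'(\xi)/(w(x)\Phi(\xi))$ with respect to $\bar\nu$. By the Cauchy--Schwarz inequality and (\ref{haz}), its contribution is at most $(CC_0\int_O1/w)^{1/2}\le CK^{1/4}$.
\end{proof}

\subsubsection{A minimax score function}
Let $\mathcal C$ be the convex set of the functions $\psi(x,y,N)=\varphi(x,y,N(k_1),\dots,N(k_r))$, where $r$ is arbitrary, $\varphi$ and the $k_i$ are smooth with compact support, and $0\le\varphi\le K^3$. Here $N(k)$ is the sum of $k$ over the points of $N$. Put
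$$
G(\psi,\beta)=\E_\beta\int_0^K\Big[2\psi(x,\beta(x),N)-\int_{\beta(x)}^\infty\psi(x,y,N)^2dy\Big]dx .
$$
\begin{Lem}\label{score}
There is $\psi_*\in\mathcal C$ such that $G(\psi_*,\beta)\ge J(K)-C$ on $\CB(K,M-1)$, and $G(\psi_*,\beta)\ge-2K^8$ for every continuous $\beta$.
\end{Lem}
\begin{proof}
Let $I'(\pi)=\sup_{\psi\in\mathcal C}\int G(\psi,\beta)\,d\pi$. For $\pi$ on $\CB(K,M-1)$, let $\pi'$ be the law of $\beta+\xi$, where $\xi$ is independent with the standard law on $[0,1/2]$. The functional $I'$ is convex and invariant under vertical translations, so $I'(\pi')\le I'(\pi)$.

Consider the measures $\nu,\bar\nu$ of $\pi'$. When $\beta$ is revealed, the density of $\nu$ with respect to $\bar\nu$ at $y=\beta(x)+\xi$ is $(\Phi'/\Phi)(\xi)\ind_{\xi\le\hat\xi}$. The density $\varrho$ without $\beta$ is a conditional expectation of this one. Jensen's inequality and (\ref{haz}) with $C_0=K$ give $\int\varrho^3d\bar\nu\le CK^3$. The variables $x$, $y$ and $N(k)$ generate the $\sigma$-field, so $\varrho\wedge K^3$ is a limit of elements of $\mathcal C$ in $L^2(\nu+\bar\nu)$. Therefore
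$$
I(\pi')-I'(\pi')\le\int(\varrho-K^3)_+^2\,d\bar\nu\le K^{-3}\int\varrho^3d\bar\nu\le C ,
$$
and $I'(\pi)\ge J(K)-C$.

The priors on $\CB(K,M-1)$ form a weakly compact convex set, and $\int G\,d\pi$ is affine and continuous in $\pi$ and concave in $\psi$. Under these conditions, Fan's minimax theorem \cite{Fan} allows $\inf_\pi$ and $\sup_\psi$ to be exchanged. This provides a $\psi$ with the first property. Multiply it by a smooth cutoff in $y$, equal to $1$ for $|y|\le M-1$ and to $0$ for $|y|\ge M$. The first property is preserved, and $G\ge-2MK\cdot K^6$ everywhere.
\end{proof}

\subsubsection{Centring a H\"older function}
To use $\psi_*$, we must make the frontier bounded on a block while hardly increasing its H\"older constant. This is done by averaging over several scales. Fix an integer $k$, let $R_i=K^{i/(8k)}$, let $W_i$ be the uniform density on $[-R_i,R_i]$, and put $W=k^{-1}\sum_{i=1}^kW_i$.

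\begin{Lem}\label{centre}
Suppose that $[\beta]_\alpha\le1$ and $|\hat\beta-\beta|\le R_1^{\alpha/2}$ on $[-K,2K]$. If $K$ is large enough, depending on $(k,\alpha)$, then on $[0,K]$ we have $|\beta-\hat\beta*W|\le M-1$ and $[\beta-\hat\beta*W]_\alpha\le1+2/k$.
\end{Lem}
\begin{proof}
The supremum is at most $R_k^\alpha+R_1^{\alpha/2}\le2K^{\alpha/8}$. The function $(\hat\beta-\beta)*W$ is bounded by $R_1^{\alpha/2}$ and has Lipschitz constant at most $R_1^{\alpha/2-1}$. Its seminorm is thus at most $2R_1^{-\alpha/2}$, which tends to $0$. The increment of $\beta-\beta*W_i$ over a distance $r$ is at most
$$
r^\alpha\min\{2,\ 2(R_i/r)^\alpha,\ 1+(r/R_i)^{1-\alpha}\}.
$$
For all $i$ but at most one, $r/R_i$ lies outside $]R_1^{-1/2},R_1^{1/2}[$, and the minimum is then at most $1+o(1)$. Averaging over $i$ gives the bound $1+1/k+o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{eff}}
\subsubsection{The lower bound}
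Suppose $\iota_\alpha<\iota<\infty$. The integral in (\ref{info}) is continuous in $\omega$. By extending, mollifying and slightly shrinking the frontiers, we may therefore replace $\omega$ by a point $\omega_0$ whose frontiers $F^0_\pm$ are Lipschitz with $[F_\pm^0]_\alpha<L$.

Fix $\epsilon>0$ and $L'=(1-\epsilon)L$. Cut $\CE$ into finitely many intervals with no singular point inside, on each of which there are constants $\bar\lambda_\pm$ with $1-2\epsilon\le\lambda_\pm/\bar\lambda_\pm\le1-\epsilon$. On such an interval put
$$
h_\pm=(nL'\bar\lambda_\pm)^{-\frac1{\alpha+1}},\qquad d_\pm=L'h_\pm^\alpha,\qquad K_\pm=K_0h_n/h_\pm ,
$$
and tile the interval with blocks $\Delta=[e_\Delta,e_\Delta+K_0h_n[$. An exact tiling requires multiplying $h_n$ and $h_\pm$ by a common factor $1+o(1)$, which we leave implicit. The numbers $K_\pm$ do not depend on $n$. For large $K_0$, Lemma \ref{pin} provides priors $\pi_\pm$ on $[0,K_\pm]$ with $I(\pi_\pm)\le\iota K_\pm$. Independently for each block and each side, draw $\beta_\pm$ from $\pi_\pm$ and set
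$$
F_\pm(e)=F_\pm^0(e)\mp d_\pm\,\beta_\pm\big((e-e_\Delta)/h_\pm\big).
$$
Choose $\mu^n$ uniformly bounded, with Lipschitz constant $O(\ln n)$, and converging to $\mu$ locally uniformly off the singular points.

Because $|\beta_\pm|\le w$, we have $[F_\pm-F_\pm^0]_\alpha\le L'$ on the whole of $\CE$. In the H\"older quotient, this perturbation is negligible at distances much larger than $h_n$, and the Lipschitz part is negligible at distances $o(1)$. So the parameters (\ref{sub}) belong to $\Omega$ for large $n$.

The density $q$ is a product over the blocks. We write $t\in\Delta$ for $e_t\in\Delta$.

\begin{Lem}\label{block}
The quantity $d_n^2\,\E(\sum_{t\in\Delta}v^\top z_tS_t)^2$ is bounded uniformly in $n$, $\Delta$ and $\vartheta$. If $\Delta$ is the block containing a fixed interior point $e$ of one of the intervals, this quantity is at most
$$
v^\top V(e)v\,\sum_\pm(d_n/d_\pm)^2I(\pi_\pm)+o(1),
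$$
uniformly in $\vartheta$.
\end{Lem}
\begin{proof}
Let $n_\Delta$ be the number of dates in the block. On side $\pm$, give the point $(e_t,u_t)$ the coordinates $x=(e_t-e_\Delta)/h_\pm$ and $y=\mp(u_t-F^0_\pm(e_t))/d_\pm$. Let $N_\pm$ consist of the points in the window $|y|\le K_\pm^{\alpha/4}$. Given $\beta=(\beta_-,\beta_+)$, the intensity of $N_\pm$ is zero below $\beta_\pm$ and at most $1-\epsilon/2$ above. For the block containing $e$, it tends there to $\ell_\pm=\lambda_\pm(e)/\bar\lambda_\pm$. The density of the block is
$$
q_\Delta(u)=\iint\ind\{\beta_-\le N_-\}\,\ind\{\beta_+\le N_+\}\,e^{H(u,\beta)}\,d\pi_-d\pi_+,\qquad H=\sum_{t\in\Delta}\ln g_{e_t}(u_t).
$$

$\bullet$ \emph{The smooth factor.} Differentiating $\int_{F_-}^{F_+}g_e=1$ with respect to $F_\pm$ shows that $\partial\ln g_e(U)/\partial F_\pm$ has mean $\mp g_e(F_\pm)$. A first order expansion and the law of large numbers then give
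$$
H(U,\beta)-H(U,0)\longrightarrow\ell_-\int\beta_-+\ell_+\int\beta_+
$$
in probability. The convergence is uniform in $\beta$, since $\beta$ ranges over a compact set and $H$ is $Cd_nn_\Delta$-Lipschitz in $\beta$. Let $\Xi$ be the oscillation in $\beta$ of $H-\sum_\pm\ell_\pm\int\beta_\pm$. Then $\Xi\to0$ in probability, and $\Xi\le C(1+d_nn_\Delta)$.

$\bullet$ \emph{The score.} Let $Q_\pm$ be the function $Q_{\ell_\pm}$ associated with $\pi_\pm$. The indicators are monotone in each $u_t$. The increments of $q_\Delta$ which come from them are therefore those of $Q_-Q_+$, multiplied by a factor lying between the extreme values of $\exp(H-\sum_\pm\ell_\pm\int\beta_\pm)$. The same is true of $q_\Delta$ itself. Thus $q_\Delta$ is absolutely continuous on almost every coordinate line, with integrable derivatives, and $S_t=S'_t+S''_t$. Here $S'_t$ is the posterior mean of $\partial_tH$. If date $t$ gives the $i$-th point of $N_\pm$, then
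$$
S''_t=\mp\,d_\pm^{-1}e^{\Xi_t}\,\partial_i\ln Q_\pm(N_\pm),\qquad|\Xi_t|\le\Xi ,
$$
and otherwise $S''_t=0$.

$\bullet$ \emph{The terms $S'_t$.} They are bounded, and equal to $(\ln g)'(\varepsilon_t)/\sigma_0(e)+o(1)$ uniformly. We have $\sum_{t=1}^Tf_t(e)(\mu_t-\mu(e))=0$. With Lemma \ref{var}, applied given all the profiles $\beta$, this shows that $d_n\sum_{t\in\Delta}z_tS'_t\to0$ in $L^2$.

$\bullet$ \emph{Uniform integrability.} Given $\beta$, the Lebesgue density of a configuration of $N_\pm$ is at most the product of the intensities at its points. So the law of $N_\pm$ has density at most $C(1-\epsilon/2)^{|N|}Q_\pm(N)$ with respect to $\mathsf P$. Given $\beta$ and the observations in this window, $n_\Delta-|N_\pm|$ is a sum of independent Bernoulli variables with total mean $O(1/d_n)$. With (\ref{mecke}), it follows that the variables
$$
|N_\pm|\,e^{C(1+d_nn_\Delta)}\,|\nabla\ln Q_\pm(N_\pm)|^2
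$$
are uniformly integrable. This holds over all blocks, since only finitely many priors are used. Their sum dominates $c\,(d_n\sum_t|S''_t|)^2$. This proves the uniform bound, and allows us to replace $e^{\Xi_t}$ by $1$ and to neglect events of vanishing probability.

$\bullet$ \emph{The limit.} Condition on all profiles, and on the dates and values of the observations in the two windows. With probability tending to one, these dates are at distance at least $\sqrt n$ from each other and from $1$. The other observations remain independent, and their laws change by $O(1/n)$. By (\ref{ma}), the vectors $\phi_t$ at these dates have conditional means $\mu_t+o(1)$, covariances $\Gamma_t+o(1)$ and cross-covariances $o(1)$.

Now mark each point by its date modulo $T$. By Poisson approximation, $(N_-,N_+)$ converges in total variation to two independent Poisson mixtures of intensities $\ell_\pm$. In the limit, the marks are i.i.d., independent of the positions, with probabilities $f_t(e)/(T\bar f(e))$. Under these probabilities $\mu_t-\mu(e)$ is centred, so the cross terms vanish. The diagonal terms give $v^\top V(e)v\sum_\pm(d_n/d_\pm)^2\E|\nabla\ln Q_\pm|^2$, and (\ref{mecke}) concludes.
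\end{proof}

There are $1/(K_\pm h_\pm)$ blocks per unit length, and
$$
\frac{r_n^2}{h_\pm d_\pm^2}\longrightarrow L'^{-\frac1{\alpha+1}}\,\bar\lambda_\pm^{\frac{2\alpha+1}{\alpha+1}} .
$$
By (\ref{orth}), Lemma \ref{block} and Fatou's lemma, (\ref{fish}) holds with the matrix (\ref{info}) in which $(\iota_\alpha,L,\lambda_\pm)$ are replaced by $(\iota,L',\bar\lambda_\pm)$. Let $\epsilon\to0$, $\iota\to\iota_\alpha$ and $\omega_0\to\omega$. For all $\delta>0$ and $\Lambda\ge4R^2|v|_1^2$, we obtain
\begin{equation}\label{lb}
\liminf_n\inf_{\hat\theta}\mathcal R_n(\hat\theta,\delta,\Lambda)\ge v^\top(\CI(\omega)+\pi^2R^{-2}\Id)^{-1}v .
\end{equation}
If $\iota_\alpha$ were zero, (\ref{lb}) would give a lower bound $c\Lambda$ for $v\ne0$. By the tightness in Theorem \ref{up}, the limiting local risk of $\hat\theta^{(2)}$ is $o(\Lambda)$ as $\Lambda\to\infty$. Hence $\iota_\alpha>0$.

\subsubsection{Construction of $\hat\theta^{[k]}$}
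Cut the dates into $k+2$ consecutive parts $\CT_{-1},\CT_0,\dots,\CT_k$ of equal length, separated by gaps of $\lceil\sqrt n\rceil$ dates. Put
$$
n'=\frac{k-1}{k+2}\,n,\qquad L'=(1+2/k)L,\qquad\iota^{[k]}=(1-1/k)\min(\iota_\alpha,k).
$$
Choose $K\ge k$ such that $\iota^{[k]}K\le J(K)-C$, with the constant of Lemma \ref{score}. We take $K$ large enough for Lemma \ref{centre} and for condition (\ref{K}) below. It depends only on $(k,\alpha,L)$.
\begin{itemize}
\item Step 1, on $\CT_{-1}$. Compute the estimator $\tilde\theta$ of Section \ref{scheme}, and the envelopes $\hat F_\pm(\cdot;\CT_{-1},\tilde\theta)$. On cells of length $1/\ln n$, let $\tilde f$ be the histogram of the inputs. Let $\tilde\lambda_\pm$ be $\ln n$ times the part of this histogram due to the residuals within $1/\ln n$ of $\hat F_\pm$. Truncate these three functions to $[1/k,k]$.

For each side and each cell, put $h=(n'L'\tilde\lambda_\pm)^{-1/(\alpha+1)}$ and $d=L'h^\alpha$. Cut the cell into blocks $\Delta$ of length $Kh$, discarding the remainder. With $\tilde F_\pm(e)=\int\hat F_\pm(e-hx)W(x)dx$, the coordinates in a block are
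$$
x=(e-e_\Delta)/h,\qquad y=\mp(u-\tilde F_\pm(e))/d .
$$
\item Step 2, on $\CT_0$. With bins of length $h_n$, let $\hat f$ be the histogram of the inputs, and let $\hat f_1$ be the same histogram with weights $\phi_s$. The instruments are now
$$
Z_t=\big(\hat f(e_t)\phi_t-\hat f_1(e_t)\big)/\tilde f(e_t).
$$
The use of undersmoothed estimates from separate subsamples follows \cite{NR}.
\item Step 3, on $\CT_1,\dots,\CT_k$. The \emph{training set} of $j$ is the union of the other $k-1$ parts. Put
$$
\psi_j(e,u)=\sum_\pm\mp\frac{d_n}d\,\psi_*(x,y,N).
$$
Here $N$ consists of the training points $(e_s,X_s-\phi_s^\top\tilde\theta)$ in the block containing $e$, in the coordinates of that block. A term is zero if there is no such block. Then $\hat\theta^{[k]}$ is the root nearest to $\tilde\theta$ of
$$
\Psi(\vartheta)=\frac1n\sum_{j=1}^k\sum_{t\in\CT_j}Z_t\,\psi_j(e_t,X_t-\phi_t^\top\vartheta).
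$$
\end{itemize}

\subsubsection{Risk of $\hat\theta^{[k]}$}
Let $\omega_n\to\omega$. Fix $k$ so large that $\bar f$ and $\lambda_\pm$ take their values in $[2/k,k/2]$. Call \emph{regular} the cells included in $\CE$ which are at distance at least $1/\ln n$ from the singular points, and also their blocks. They cover $\CE$ up to a set of length $o(1)$.

$\bullet$ \emph{The first part.} By Theorem \ref{up} and Lemma \ref{env}, $\tilde\theta-\theta=o_P(d_n)$, and the residuals and envelopes are uniformly accurate to $O_P(\bar d_n)$. Chebyshev's inequality and a union bound then show that $\tilde f-\bar f$ and $\tilde\lambda_\pm-\lambda_\pm$ tend to $0$ uniformly on the regular cells.

Let $\beta_\Delta$ be the true frontier in the coordinates of a regular block. By Lemma \ref{centre}, $\beta_\Delta\in\CB(K,M-1)$ unless $|\hat F_\pm-F_\pm|>Lh^\alpha R_1^{\alpha/2}$ somewhere within distance $Kh$ of the block. In that case we call the block \emph{bad}. The ratio $h/h_n$ lies between constants depending only on $(k,\alpha,L)$. By (\ref{tail}), a given point lies in a bad block, on either side, with probability at most $C'K\exp(-c'R_1^{\alpha/2})+o(1)$, where $c',C'$ depend only on $(k,\alpha,L)$. We require
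\begin{equation}\label{K}
C'K\exp(-c'R_1^{\alpha/2})\le K^{-8}/k .
\end{equation}
By Markov's inequality, outside an event of probability $1/k+o(1)$, the bad blocks cover at most a fraction $K^{-8}$ of $\CE$. We condition on $\CT_{-1}$ and its past, and assume that all these properties hold.

In the remaining parts, truncate the series (\ref{ma}) at $\sqrt n$ terms. This changes $\Psi$ and its derivatives near $\theta$ by $O(n^C\rho^{\sqrt n})$, and makes the parts independent. The \emph{window} of a block is a fixed rectangle in the coordinates $(x,y)$ which contains, with a margin, the supports involved in $\psi_*$. A point $\zeta_t$ falls in a given window with probability $O(1/n)$. Given $e_t$, it falls in some window with probability $O(d_n)$. As before, $\nabla^2\Psi=O_P(1/d_n)$ for $|\vartheta-\theta|\le d_n$.

$\bullet$ \emph{The bias.} Let $\E_t$ denote integration over $\zeta_t$ alone. The function $\bar\psi_j(e)=\int\psi_j(e,u)g_e(u)du$ is $O(d_n)$, and is independent of $\CT_0$ and $\CT_j$. By Lemma \ref{var},
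$$
\sum_{t\in\CT_j}\E_t[Z_t\psi_j(\zeta_t)]=|\CT_j|\,d_n\int_\CE(\hat f\mu-\hat f_1)\varpi+O_P(\sqrt n\,d_n),\qquad\varpi=\frac{\bar\psi_j\bar f}{d_n\tilde f}.
$$
The function $\varpi$ is bounded. The integral is the average over $s\in\CT_0$ of $h_n^{-1}\int(\mu(e)-\phi_s)\varpi(e)de$, taken over the bin of $e_s$. Given $\varpi$, this average has variance $O(1/n)$. Its mean is $O(h_n)$: averaging over a period replaces $\phi_s$ by $\mu(e_s)$, and by $\CH_5$ the function $\mu$ is Lipschitz between singular points. The displayed sum is therefore $O_P(1+\sqrt n\,d_n)=o_P(\sqrt{nd_n})$.

We now condition on $\CT_0$ as well. By Bernstein's inequality and Lemma \ref{var}, we may assume that $|Z_t-\phi_t+\mu(e_t)|\le\epsilon_n(e_t)$, where $\epsilon_n$ is uniformly bounded and $\int_\CE\epsilon_n\to0$.

$\bullet$ \emph{The training residuals.} They differ from the $U_s$ by $o(d_n)$. Replacing them by the $U_s$ changes $\psi_j$ and $d_n\partial_u\psi_j$, in each window, by $o(1)$ times the number of training points in that window. These numbers have bounded second moments. So $A_n=\nabla\Psi(\theta)$ changes by $o_P(1)$. Put
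$$
Y_t=Z_t\psi_j(\zeta_t)-\E_t[Z_t\psi_j(\zeta_t)],\qquad t\in\CT_j .
$$
Given the training set, these are martingale differences, so their sum over $\CT_j$ changes by $o_P(\sqrt{nd_n})$. We make this replacement from now on. Then
$$
n\Psi(\theta)=\sum_tY_t+o_P(\sqrt{nd_n}).
$$

$\bullet$ \emph{Slope and variance.} We have $A_n-\E A_n\to0$ in probability. Indeed, given its training set, each part has variance $O(1/(nd_n))$ by Lemma \ref{var}. A training point changes the conditional mean by $O(h_n)$, and only when it falls in a window. By the Efron--Stein inequality, this conditional mean has variance $O(nd_nh_n^2)=O(h_n)$.

In a regular window, the training points have intensity $(1+o(1))\ind\{y\ge\beta_\Delta(x)\}$. They are thus within total variation $o(1)$ of the Poisson process above $\beta_\Delta$. An integration by parts gives
$$
-\int\partial_u\psi_j\,g_e\,du=\psi_j(e,F_-)g_e(F_-)-\psi_j(e,F_+)g_e(F_+)+O(d_n).
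$$
It follows that $\E A_n=\bar A+o(1)$ and $(nd_n)^{-1}\sum_t\E Y_tY_t^\top=\bar B+o(1)$, with
\begin{align*}
\bar A&=\frac k{k+2}\sum_\Delta\frac{hd_n}d\,(V\lambda_\pm)(e_\Delta)\ \E_{\beta_\Delta}\int_0^K\psi_*(x,\beta_\Delta(x),N)\,dx,\\
\bar B&=\frac k{k+2}\sum_\Delta\frac{hd_n}d\,(V\lambda_\pm)(e_\Delta)\ \E_{\beta_\Delta}\int_0^K\!\!\int_{\beta_\Delta(x)}^\infty\psi_*^2\,dy\,dx .
\end{align*}
The sums run over the regular blocks of both sides.

In $2\bar A-\bar B$ the factor $G(\psi_*,\beta_\Delta)$ appears. By Lemma \ref{score}, it is at least $\iota^{[k]}K$ on good blocks, and the bad blocks cost $O(1/K)$ in total, with a constant independent of $k$. Moreover $d_n/d=L'^{-1/(\alpha+1)}(n'\tilde\lambda_\pm/n)^{\alpha/(\alpha+1)}$. Hence
\begin{equation}\label{gain}
2\bar A-\bar B\succeq\CI_k-o(1),
\end{equation}
where $\CI_k$ depends only on $k$ and $\omega$. If $\iota_\alpha<\infty$, then $\CI_k\to\CI(\omega)$ as $k\to\infty$. Otherwise $\CI_k^{-1}\to0$. We take $k$ large enough for $\CI_k$ to be positive definite, so that $\bar A^{-1}$ is bounded.

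$\bullet$ \emph{Covariances between parts.} The functions $\psi_j$ remain random in the limit, so these covariances need a separate argument. Let $s\in\CT_i$ and $t\in\CT_j$ with $i\ne j$. Let $Y_t^{(s)}$ be $Y_t$ computed with $s$ deleted from the training set. It does not depend on $\zeta_s$, and $\E_tY_t=\E_tY_t^{(s)}=0$. The same holds with $s$ and $t$ exchanged. Therefore
$$
\E\,Y_sY_t^\top=\E\,(Y_s-Y_s^{(t)})(Y_t-Y_t^{(s)})^\top .
$$
Let $\delta_t$ be the change in $\psi_j(\zeta_t)$ caused by deleting $s$, and define $\delta_s$ symmetrically. Both are bounded. They vanish unless $\zeta_s$ and $\zeta_t$ share a window, an event of probability $O(d_n/n)$. The terms involving $\E_s$ or $\E_t$ are $O(d_n/n^2)$. Hence
$$
\E\,Y_sY_t^\top=\E\big[\delta_s\delta_tZ_s(\phi_t-\mu(e_t))^\top\big]+o(d_n/n).
$$

Group the dates $t$ into runs of $T$ consecutive ones. In the definition of $\delta_s$, delete from the training set the other dates of the run of $t$, and the $\sqrt n$ dates preceding the run. Given that $\zeta_s$ and $\zeta_t$ share a window, this modifies $\delta_s$ with probability $O(n^{-1/2})$. After the deletion, $\phi_t$ is independent of the other factors and can be replaced by $\mu_t$. Furthermore, $\E[\delta_s\delta_tZ_s\mid\zeta_t]$ is the same function of $\zeta_t$ for all dates of the run. The sum over the run then vanishes, because $\sum_tf_t(e)(\mu_t-\mu(e))=0$. Incomplete runs contribute $O(d_n)$ in all. So the total covariance between different parts is $o(nd_n)$.

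$\bullet$ \emph{Conclusion.} The vector $Y=(nd_n)^{-1/2}\sum_tY_t$ has second moment $\bar B+o(1)$. By Lemma \ref{root},
$$
r_n^{-1}(\hat\theta^{[k]}-\theta)=-\bar A^{-1}Y+o_P(1).
$$
The matrix $\bar A$ is symmetric, and $(\bar A-\CI_k)\CI_k^{-1}(\bar A-\CI_k)\succeq0$ means that $2\bar A-\CI_k\preceq\bar A\,\CI_k^{-1}\bar A$. With (\ref{gain}), this gives $\bar A^{-1}\bar B\bar A^{-1}\preceq\CI_k^{-1}+o(1)$. The sequence $\omega_n\to\omega$ was arbitrary, so
$$
\lim_{\delta\to0}\limsup_{n\to\infty}\mathcal R_n(\hat\theta^{[k]},\delta,\Lambda)\le v^\top\CI_k^{-1}v+\Lambda/k .
$$

If $\iota_\alpha$ were infinite, this bound would tend to $0$ for every $v$. That would contradict Theorem \ref{low}, applied with constant $b_0,\sigma_0$ and $L_0=L$. Hence $\iota_\alpha<\infty$, and (ii) is proved. Assertion (i) follows from (ii) and from (\ref{lb}) with $R\to\infty$. \qed

\end{document}
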